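# Estimated Dirichlet parameters for indexes in contingency tables: a universal improvement and its optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

An index of a contingency table can be estimated by evaluating it at the posterior mean under a Dirichlet prior. Momozaki, Cho, Nakagawa and Tomizawa found the constant Dirichlet parameter that minimizes the mean squared error (MSE) to order $n^{-2}$, and recommended estimating it from the data. We extend their expansion to estimated parameters and prove that the recommended estimator can be improved for every bounded smooth index. To order $n^{-2}$, our estimator is strictly better at every table where their parameter is defined, and is no worse uniformly over the closed probability simplex. No estimator whose second-order risk is locally bounded above can improve on it further. This follows from a necessary and sufficient condition for second-order admissibility in tables of any size. For the symmetry index of Tomizawa, Seo and Yamamoto, we obtain the new parameter in closed form and determine exactly which constant parameters are second-order admissible.

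## 1 Introduction

A two-way contingency table is often summarized by an index, a number that records how far its cell probabilities lie from a model. For independence, the classical example is the coefficient of Cramér (1946), which Tomizawa et al. (2004) extended to a power-divergence family. For symmetry of a square table, a corresponding family is due to Tomizawa et al. (1998).

An index $f(p)$ is usually estimated by substituting the sample proportions. The resulting bias can be subtracted (Miller, 1955; Tomizawa et al., 2007), but the estimate may then leave the range of the index. An alternative is to add a Dirichlet parameter $\alpha$ to every count. Fienberg and Holland (1973) tuned $\alpha$ to the cell probabilities, and Kalina (2025) discusses regularized association measures. Momozaki et al. (2021) tuned $\alpha$ to the index itself. They showed that a constant $\alpha$ contributes $n^{-2}(A_1\alpha^2-2A_2\alpha)+o(n^{-2})$ to the MSE, and recommended evaluating $\alpha^*=A_2/A_1$ at the sample proportions.

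Their theorem does not cover the recommended estimator, because estimating $\alpha$ adds another term of order $n^{-2}$. We show that, once this term is included, $\alpha^*$ is never an optimal choice. For every bounded smooth index of an $r\times c$ table, the parameter

$$\alpha^*(p)-\frac1{L(p)},\qquad L(p)=-\sum_{i,j}\log(rc\,p_{ij}),$$

evaluated at the sample proportions, lowers the MSE by $A_1/(nL)^2+o(n^{-2})$ wherever $\alpha^*$ is defined. Our main results, Theorems 2 and 4, refine this correction into one that gains at least as much and cannot be improved. To order $n^{-2}$ it also loses nothing anywhere, including at tables with $A_1=0$ or with empty cells.

The closest earlier theory is that of second-order admissibility. Ghosh and Sinha (1981) gave an integral test for corrected maximum likelihood estimators of one parameter. Multiparameter problems were studied by DasGupta and Ghosh (1983), Levit (1985) and Obayashi et al. (2012). The expansion in Theorem 1 is of the standard type used there. Theorem 3 applies the Ghosh–Sinha test along the gradient curves of the index, and allows competitors that need not be corrections of any particular form. Its proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The form of our correction comes from the square-root construction of optimal Hardy weights (Devyver et al., 2014). The new contributions are the reduction of the Dirichlet problem to the single function $L$, the uniform improvement for arbitrary indexes, and the optimality and impossibility results for contingency tables.

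Section 2 constructs the estimator and proves its optimality. Section 3 treats the two families of indexes above. Section 4 discusses the scope of the results.

## 2 Estimated Dirichlet Parameter that Cannot Be Improved

Number the $k=rc$ cells of the table by $i=1,\dots,k$, where $r,c\ge2$. The counts $n_i$ are multinomial with total $n$ and probability vector $p$ in the closed simplex $\bar\Delta$, whose interior is $\Delta$. Write

$$\hat p_i^{(\alpha)}=\frac{n_i+\alpha}{n+k\alpha},\qquad \hat p=\hat p^{(0)}.$$

Throughout, the index $f$ is bounded on $\bar\Delta$ and of class $C^3$ on $\Delta$. Put $\Sigma=\operatorname{diag}(p)-pp^\top$ and

$$b=\tfrac12\operatorname{tr}(\Sigma\nabla^2f),\qquad g=(\mathbf 1_k-kp)^\top\nabla f,\qquad X=\Sigma\nabla f,\qquad Z=-gX.$$

These do not depend on how $f$ is extended off the simplex. The vector fields $X$ and $Z$ act on functions by differentiation, so that $Xh=\nabla f^\top\Sigma\nabla h$.

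The coefficients of Momozaki et al. (2021) are

$$A_1=g^2,\qquad A_2=-bg+k\nabla f^\top\Sigma\nabla f+(kp-\mathbf 1_k)^\top\nabla^2f\,\Sigma\nabla f=-(bg+Xg).$$

Thus $\alpha^*=A_2/A_1$ is defined and $C^1$ on $U=\{p\in\Delta:g(p)\ne0\}$.

The function $L=-\sum_i\log(kp_i)$ is nonnegative and has compact sublevel sets in $\Delta$. It vanishes only at the uniform table, which is not in $U$. Since $\Sigma\nabla L=kp-\mathbf 1_k$, every index satisfies

$$XL=-g,\qquad ZL=A_1. \tag{1}$$

A *rule* is a function $\alpha\in C^1(U)$. Its estimator is $T[\alpha]=f(\hat p^{(\alpha(\hat p))})$ when $\hat p\in U$ and $\min_i n_i+\alpha(\hat p)>0$. Otherwise $T[\alpha]$ may take any value in a fixed bounded interval. The estimator of Momozaki et al. is $T^*=T[\alpha^*]$, with any such convention. For an estimator $S=(S_n)$ and a function $h$, define

$$D_n(S)=n^2\{\operatorname{MSE}[S_n]-\operatorname{MSE}[f(\hat p)]\},\qquad R(h)=h^2+2bh+2Xh.$$

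**Theorem 1.** *For every rule $\alpha$, uniformly on compact subsets of $U$,*

$$D_n(T[\alpha])\to R(\alpha g)=A_1\alpha^2-2A_2\alpha-2Z\alpha. \tag{2}$$

*More generally, let $O\subset\Delta$ be open and $h\in C^1(O)$. Suppose that $S_n$ is uniformly bounded and that $S_n=f(\hat p)+h(\hat p)/n+O(n^{-2})$ uniformly for $\hat p$ in compact subsets of $O$. Then $D_n(S)\to R(h)$ uniformly on compact subsets of $O$.*

*Proof of Theorem 1.* Let $p$ range over a compact subset of $O$, and take $\varepsilon>0$ smaller than its distance from the complement of $O$. By Hoeffding's inequality, the event $|\hat p-p|>\varepsilon$ has exponentially small probability and can be discarded. On its complement, with $d=f(\hat p)-f(p)$,

$$n^2\{(S_n-f(p))^2-d^2\}=h(\hat p)^2+2nd\,h(p)+2nd\{h(\hat p)-h(p)\}+O(|d|+n^{-1}).$$

We have $E\hat p=p$, $\operatorname{Cov}(\hat p)=\Sigma/n$ and $E|\hat p-p|^4=O(n^{-2})$. Taylor's formula therefore gives, uniformly,

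$$Eh(\hat p)^2\to h^2,\qquad nEd\to b,\qquad nE[d\{h(\hat p)-h(p)\}]\to Xh.$$

This proves the general statement. Since $\hat p^{(\alpha)}-\hat p=\alpha(\mathbf 1_k-k\hat p)/(n+k\alpha)$, it applies to $T[\alpha]$ with $h=\alpha g$. Expanding $X(\alpha g)$ gives (2). ∎

For constant $\alpha$, (2) is the expansion of Momozaki et al. The term $-2Z\alpha$ is the effect of estimating the parameter. Replacing $\alpha^*$ by $\alpha^*+\eta$ changes the limit by

$$G(\eta)=A_1\eta^2-2Z\eta. \tag{3}$$

By (1), $G(-1/L)=-A_1/L^2$, which is the improvement stated in Section 1.

We now refine it. The field $Z$ vanishes exactly off $U$, and $L$ increases strictly along its trajectories in $U$. Let $L_-(p)$ and $L_+(p)$ be the infimum and supremum of $L$ on the maximal trajectory through $p\in U$. With $1/\infty=0$, put

$$\tau_-=L-L_-\in(0,L],\qquad \tau_+=L_+-L\in(0,\infty],\qquad \eta^\dagger=\frac1{\tau_+}-\frac1{\tau_-}.$$

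The function $\eta^\dagger$ can be unbounded or discontinuous, so we use smooth approximations to it.

**Theorem 2.** *For every index $f$, there are rules converging pointwise on $U$ to $\alpha^*+\eta^\dagger$ as $n\to\infty$ whose estimator $T^\dagger$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{p\in\bar\Delta}\ n^2\{\operatorname{MSE}[T^\dagger]-\operatorname{MSE}[T^*]\}\le0 \tag{4}$$

*and, at every $p\in U$,*

$$\lim_{n\to\infty}n^2\{\operatorname{MSE}[T^\dagger]-\operatorname{MSE}[T^*]\}=-A_1\Big(\frac1{\tau_-}+\frac1{\tau_+}\Big)^2\le-\frac{A_1}{L^2}<0. \tag{5}$$

*Proof of Theorem 2.* Fix a smooth nonincreasing function $\omega$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

*Step 1: smooth versions of $L_\pm$.* Take integers $N\ge j\ge1$. The field $\omega(L/(2j))Z$ has compact support in $\Delta$ and equals $Z$ on $K_j=\{L\le2j\}$. Let $\gamma_t$ be its flow, and set

$$\Lambda_\pm(p)=\frac1N\int_0^NL(\gamma_{\pm t}p)\,dt.$$

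These functions are $C^1$, and $\Lambda_-\le L\le\Lambda_+$. Trajectories from $K_j$ stay in $\{L\le4j\}$, so on $K_j$

$$|Z\Lambda_\pm|=N^{-1}|L(\gamma_{\pm N}p)-L(p)|\le4j/N.$$

*Step 2: a compactly supported correction.* Define

$$e_\pm=\{\pm(\Lambda_\pm-L)+1/j\}^{-1},\qquad \omega_+=\omega(\Lambda_+/j),\qquad \omega_-=\omega(L/j),\qquad \zeta=\omega_+e_+-\omega_-e_-.$$

Then $0<e_\pm\le j$, and $\zeta$ vanishes outside $K_j$. In this step, $O(1/N)$ is uniform on $K_j$ for fixed $j$. By (1) and Step 1, we have $Ze_\pm=\pm A_1e_\pm^2+O(1/N)$ and $Z\omega_+=O(1/N)$. Hence

$$Z\zeta=A_1(\omega_+e_+^2+\omega_-e_-^2)-e_-Z\omega_-+O(1/N). \tag{6}$$

Also $Z\omega_-\le0$ and $\zeta^2\le\omega_+e_+^2+\omega_-e_-^2$. It follows that $G(\zeta)\le O(1/N)$.

Let $\chi=\omega(-N^{-1}\log|g|)$, with $\chi=0$ where $g=0$. The factor $g$ in $Z$ cancels the derivative of the logarithm:

$$Z\chi=N^{-1}\omega'(-N^{-1}\log|g|)\,Xg=O(1/N).$$

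Thus $\eta_j=\chi\zeta$ belongs to $C_c^1(U)$, and

$$G(\eta_j)\le\chi G(\zeta)-2\zeta Z\chi\le O(1/N).$$

Choose $N=N_j\ge j$ so large that this bound and the remainder in (6) are at most $1/j$. Then $G(\eta_j)\le1/j$ everywhere.

*Step 3: the pointwise limit.* Fix $p\in U$. For large $j$, we have $\chi=\omega_-=1$ near $p$. The backward trajectory $\gamma_{-t}p$ is then that of $Z$, so $\Lambda_-(p)\to L_-(p)$.

If $L_+(p)<\infty$, the same argument gives $\Lambda_+(p)\to L_+(p)$, and eventually $\omega_+(p)=1$. If $L_+(p)=\infty$, the trajectory of $Z$ reaches any level $C>L(p)$ at a finite time $t_C$. For $2j\ge C$, this gives $\Lambda_+(p)\ge C(1-t_C/N_j)$, and so $e_+(p)\to0$.

In either case, $\eta_j(p)\to\eta^\dagger(p)$. By (6),

$$G(\eta_j)(p)\to A_1\{(\tau_+^{-1}-\tau_-^{-1})^2-2\tau_+^{-2}-2\tau_-^{-2}\}=-A_1(\tau_-^{-1}+\tau_+^{-1})^2.$$

*Step 4: the estimator.* Let $T_j=T[\alpha^*+\eta_j]$, taken equal to $T^*$ when $\hat p\notin\operatorname{supp}\eta_j$. For fixed $j$,

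$$n^2\{\operatorname{MSE}[T_j]-\operatorname{MSE}[T^*]\}\to G(\eta_j)\quad\text{uniformly on }\bar\Delta,$$

where $G(\eta_j)=0$ off $U$. Indeed, Theorem 1 gives this on a compact neighborhood of $\operatorname{supp}\eta_j$ in $U$. Outside that neighborhood, the two bounded estimators differ with uniformly exponentially small probability.

Choose $m_1<m_2<\cdots$ so that the error of this approximation is at most $1/j$ for $n\ge m_j$. Set $T^\dagger=T_j$ for $m_j\le n<m_{j+1}$. Step 2 gives (4), and Step 3 gives (5). ∎

To discuss optimality, call an estimator $S$ *stable* on an open set $O$ if $\limsup_n\sup_KD_n(S)<\infty$ for every compact $K\subset O$. This is a local uniformity condition of the kind used to exclude superefficiency. Apart from it, $S_n$ may be any real function of the counts. Both $T^*$ and $T^\dagger$ are stable on $U$.

Write $\rho_S=\limsup_nD_n(S)$. An estimator $T$ is *second-order admissible* on $O$ if every stable $S$ with $\rho_S\le\rho_T$ almost everywhere (a.e.) on $O$ has $\rho_S=\rho_T$ a.e. on $O$.

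**Theorem 3.** *Let $O\subset\Delta$ be open, with $X\ne0$ on $O$. Let $h$ be Borel and continuously differentiable along the trajectories of $X$, with $h$ and $Xh$ locally bounded. Suppose $\rho_T=R(h)$ a.e. on $O$. For the maximal trajectory $(p_t)_{t_-<t<t_+}$ of $X$ in $O$ with $p_0=p$, define*

$$\sigma_\pm(p)=\left|\int_0^{t_\pm}\exp\Big\{-\int_0^t(b+h)(p_s)\,ds\Big\}dt\right|.$$

*(i) If $\sigma_-=\sigma_+=\infty$ a.e., then $T$ is second-order admissible on $O$.*

*(ii) If $h\in C^1(O)$, the converse holds. More precisely, some stable $S$ satisfies $\rho_S=R(h)-(\sigma_-^{-1}+\sigma_+^{-1})^2$ a.e.*

*Proof of Theorem 3.* Let $\mu$ be Lebesgue measure in the coordinates $\xi_i=\log(p_i/p_k)$, $i<k$. The operators $\partial_i=(\Sigma\nabla)_i$ equal $\partial/\partial\xi_i$ for $i<k$, and $\partial_k=-\sum_{i<k}\partial_i$. The likelihood $P_p$ satisfies $\partial_iP_p=n(\hat p_i-p_i)P_p$. Since $X=\sum_i(\partial f/\partial p_i)\partial_i$, its divergence with respect to $\mu$ is $2b$.

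*Step 1: a bound for all estimators.* We claim that every $S$ and every $\varphi\in C_c^1(O)$ satisfy

$$\liminf_n\int D_n(S)\varphi^2\,d\mu\ge-\int(2X\varphi+b\varphi)^2\,d\mu. \tag{7}$$

We may replace $f$ by a $C^2$ function on $\mathbb R^k$ that agrees with it near $\operatorname{supp}\varphi$. This changes $D_n(S)$ there by a uniformly exponentially small amount. Put

$$d=n\{S_n-f(\hat p)\},\qquad v=\int_0^1\nabla f(p+s(\hat p-p))\,ds.$$

Then $D_n(S)=E[d^2+2dn(\hat p-p)^\top v]$. For each table of counts, $d$ does not depend on $p$. Integration by parts in $p$ therefore gives

$$\int D_n(S)\varphi^2d\mu=\int E[d^2\varphi^2-2d\varphi Y]\,d\mu\ge-\int E[Y^2]\,d\mu,$$

where $Y=2\sum_iv_i\partial_i\varphi+\varphi\sum_i\partial_iv_i$. The function $Y$ is bounded and continuous in $(p,\hat p)$, and equals $2X\varphi+b\varphi$ at $\hat p=p$. Dominated convergence proves (7).

*Step 2: restriction to trajectories.* Let $S$ be stable with $\rho_S\le R(h)$ a.e. Put $W=\min\{1,(R(h)-\rho_S)_+\}$ and $Q=R(h)-W$. Stability allows us to apply Fatou's lemma to (7), which yields

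$$\int\{Q\varphi^2+(2X\varphi+b\varphi)^2\}\,d\mu\ge0. \tag{8}$$

Since $Xf>0$ on $O$, each level set of $f$ is a hypersurface that a trajectory crosses at most once. Flowing for time $t$ from a point $y$ of such a level set gives $C^1$ coordinates $(t,y)$ on an open subset of $O$. The sets obtained from rational levels cover $O$. By Liouville's formula,

$$d\mu=J\,dt\,\nu(dy),\qquad J=\exp\Big(2\int_0^tb\Big),$$

where $\nu$ has a positive continuous density.

Use $\varphi=\chi(y)u(t)J^{-1/2}$ in (8), with $\chi$ and $u$ compactly supported and $C^1$. Then $2X\varphi+b\varphi=\chi J^{-1/2}(2\dot u-bu)$. Since $\chi$ is arbitrary,

$$\int\{Qu^2+(2\dot u-bu)^2\}\,dt\ge0$$

for almost every $y$ whose time interval contains $\operatorname{supp}u$. Taking a countable dense family of functions $u$, we obtain this simultaneously for all $u\in C_c^1(t_-,t_+)$, for almost every $y$. Substitute $Q=R(h)-W$ and integrate the term $2\dot hu^2$ by parts. The result is

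$$\int Wu^2\,dt\le\int\{2\dot u-(b+h)u\}^2\,dt. \tag{9}$$

*Step 3: proof of (i).* Put $F(t)=\exp\int_0^t(b+h)$ and $s(t)=\int_0^tF^{-1}$. For almost every $y$, the function $s$ maps $(t_-,t_+)$ onto $\mathbb R$. Take $u=F^{1/2}\omega(|s|/M)$ in (9). The right side is

$$4\int_{\mathbb R}\Big\{\frac d{ds}\omega(|s|/M)\Big\}^2ds=O(1/M).$$

Letting $M\to\infty$ gives $W=0$ a.e. on the trajectory. By Fubini's theorem, $W=0$ a.e. on $O$.

*Step 4: proof of (ii).* The functions $\sigma_\pm$ are positive and lower semicontinuous, so their reciprocals are Borel and locally bounded. Along trajectories,

$$X\sigma_\pm^{-1}=-(b+h)\sigma_\pm^{-1}\pm\sigma_\pm^{-2}.$$

Hence $\tilde h=h+\sigma_-^{-1}-\sigma_+^{-1}$ satisfies $R(\tilde h)=R(h)-(\sigma_-^{-1}+\sigma_+^{-1})^2$. Integration by parts in the coordinates $(t,y)$ shows that $X\tilde h$ is also the distributional derivative.

We smooth $\tilde h$ by the commutator argument of Friedrichs (1944). For a standard mollifier $\kappa_\varepsilon$ in the coordinates $\xi$, the difference $X(\tilde h*\kappa_\varepsilon)-(X\tilde h)*\kappa_\varepsilon$ at $\xi$ equals

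$$\int\tilde h(\xi')\big[\{X(\xi)-X(\xi')\}^\top\nabla\kappa_\varepsilon(\xi-\xi')+2b(\xi')\kappa_\varepsilon(\xi-\xi')\big]\,d\xi'.$$

The kernel in brackets is $O(\varepsilon^{-(k-1)})$, is supported in a ball of radius $\varepsilon$, and has integral zero. The difference is therefore locally bounded and tends to zero at the Lebesgue points of $\tilde h$. Thus $R(\tilde h*\kappa_\varepsilon)\to R(\tilde h)$ a.e., boundedly on compact sets.

Exhaust $O$ by compact sets $C_j$. Choose $h_j\in C_c^\infty(O)$ equal to $\tilde h*\kappa_{\varepsilon_j}$ near $C_j$, with $\varepsilon_j\to0$. Apply Theorem 1 on $C_j$ to $f(\hat p)+h_j(\hat p)/n$, and let $j$ grow slowly with $n$ as in Step 4 of the preceding proof. This gives $S$. When $O=U$, the Dirichlet estimators $T[h_j/g]$ can be used instead. ∎

**Theorem 4.** *For every index $f$, the estimator $T^\dagger$ is second-order admissible on $U$.*

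*Proof of Theorem 4.* In $U$, the fields $X$ and $Z$ trace the same curves. If $h=(\alpha^*+\eta)g$, then $b+h=g\eta-Xg/g$, while $dL=-g\,dt$ by (1). The integrals $\sigma_\pm$ are therefore both infinite exactly when

$$\int\exp\Big(\int\eta\,dL\Big)dL\quad\text{diverges at both ends of }(L_-,L_+). \tag{10}$$

Take $\eta=\eta^\dagger$. The functions $\tau_\pm$ are positive and lower semicontinuous, by continuous dependence of trajectories on their starting points. Thus $\eta^\dagger$ and $Z\eta^\dagger=A_1(\tau_-^{-2}+\tau_+^{-2})$ are Borel and locally bounded. By (3) and (5), $\rho_{T^\dagger}=R(h)$.

The integrand in (10) is proportional to $\{(L-L_-)(L_+-L)\}^{-1}$ if $L_+<\infty$, and to $(L-L_-)^{-1}$ otherwise. In both cases (10) holds, and Theorem 3(i) applies. ∎

We therefore propose $T^\dagger$ in place of $T^*$.

The universal gain $A_1/L^2$ in (5) is sharp. For $f=1-\prod_i(kp_i)$, the trajectories are the rays from the uniform table, so $\tau_-=L$ and $\tau_+=\infty$. By Theorem 4, no stable estimator has a larger gain throughout $U$ for this index.

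## 3 Calculations for Two Families of Indexes

Theorems 2 and 4 apply to both families considered by Momozaki et al. (2021). This section also examines when the sample proportions themselves can be improved. Cells are now labelled $(i,j)$, and an index is given any value in $[0,1]$ where its formula is undefined.

### 3.1 Calculation for the Index in Two-Way Contingency Tables

For $\lambda>0$, the generalized Cramér coefficient of Tomizawa et al. (2004) is

$$V^{(\lambda)}=\frac{\sum_{i,j}p_{ij}^{1+\lambda}(p_{i\cdot}p_{\cdot j})^{-\lambda}-1}{\sum_ip_{i\cdot}^{1-\lambda}-1}.$$

Its limit at $\lambda=0$ is $V^{(0)}=I/H$, where $I$ is the mutual information and $H$ is the entropy of the row margin.

**Theorem 5.** *(i) For $\lambda=0$, there is a data-dependent $\hat\alpha\in[0,\infty]$ such that $S=V^{(0)}(\hat p^{(\hat\alpha)})$ is stable on $\Delta$ and*

$$\rho_S\le-\Big\{\frac{(r-1)(c-1)}{2\log r}\Big\}^2\quad\text{throughout }\Delta.$$

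*Here $\hat p^{(\infty)}$ is the uniform table.*

*(ii) For $\lambda>0$ and $r\le c$, the estimator $V^{(\lambda)}(\hat p)$ is second-order admissible on a nonempty open subset of $\Delta$. In particular, no stable estimator has $\rho_S<0$ a.e. on $\Delta$.*

*Proof of Theorem 5.* Write $V=V^{(\lambda)}$.

(i) The operator $\frac12\operatorname{tr}(\Sigma\nabla^2)$ maps $I$ to $\beta=(r-1)(c-1)/2$ and $H$ to $-(r-1)/2$. Applying it to $I=VH$ gives

$$Hb+XH=\beta+(r-1)V/2\ge\beta.$$

With $\epsilon=\beta/\log^2r$, it follows that

$$R(-\epsilon H)=\epsilon^2H^2-2\epsilon(Hb+XH)\le-\beta^2/\log^2r.$$

For $\hat p\in\Delta$, take $S=\max\{0,V(\hat p)-\epsilon H(\hat p)/n\}$. Otherwise take $\hat\alpha=0$. Truncation at zero cannot increase the error, so Theorem 1 gives the bound. Since $V$ vanishes at the uniform table, the intermediate value theorem provides $\hat\alpha$.

(ii) We find an open set of trajectories with $\sigma_-=\sigma_+=\infty$ for $h=0$. Choose a surjection $j\mapsto i(j)$ from columns to rows, and masses $q_j>0$ that sum to $1/r$ over each fiber. Call $(i,j)$ an *off cell* if $i\ne i(j)$. Consider the segment

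$$p_{ij}(\theta)=q_j\{(1-\theta)/r+\theta\,\mathbb 1[i=i(j)]\},\qquad 0\le\theta\le1.$$

For $0<\theta<1$, the derivative $\partial V/\partial p_{ij}$ takes one value on the off cells and one larger value on the other cells. Thus $X$ is a positive multiple of $dp(\theta)/d\theta$, and the open segment is a trajectory.

At the independent table $p(0)$, the Hessian of $V$ along $\Delta$ is positive semidefinite and nonzero. Hence $b>0$ nearby. We use the gradient inequality of Łojasiewicz (1965): an analytic function $V$ satisfies $|\operatorname{grad}V|\ge C|V|^a$ near any of its zeros, for some $C>0$ and $a<1$. Near $p(0)$, both $|X|$ and $(XV)^{1/2}$ are comparable to $|\operatorname{grad}V|$. A backward trajectory from $p$ therefore has length $O(V(p)^{1-a})$ while it remains in that neighborhood. If $p$ is close enough to $p(0)$, the trajectory stays for all negative times in a compact set where $b>0$. This gives $\sigma_-=\infty$.

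Near $p(1)$, the index equals 1 whenever all off cells vanish. It can thus be written as

$$V=1+\sum_{\text{off}}\big(p_{ij}F_{ij}+p_{ij}^{1+\lambda}G_{ij}\big)$$

with smooth $F_{ij}$ and $G_{ij}$. Differentiation gives $F_{ij}(p(1))=-(1+\lambda)r^\lambda/(r^\lambda-1)<0$. Let $y$ be the total probability of the off cells. The rows of $\Sigma$ belonging to these cells are $O(p_{ij})$, so near $p(1)$

$$Xy\le-C'y,\qquad |X|=O(y),\qquad b=O(y^{\min(\lambda,1)})$$

for some $C'>0$. All the ratios $Xp_{ij}/p_{ij}$ are bounded there. A forward trajectory starting close enough to $p(1)$ consequently stays nearby and exists in $\Delta$ for all positive times. Along it, $y$ decays exponentially, so $\int_0^\infty|b|\,dt<\infty$ and $\sigma_+=\infty$.

By continuous dependence, every trajectory through a small neighborhood of $p(1/2)$ enters both end neighborhoods. Apply Theorem 3(i) to the union of these trajectories. ∎

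### 3.2 Calculation for the Index in Square Contingency Tables

Let $r=c$, and label the $m=r(r-1)/2$ pairs $i<j$ by $l$. Put

$$\delta=\sum_{i\ne j}p_{ij},\qquad w_l=\frac{p_{ij}+p_{ji}}\delta,\qquad \theta_l=\frac{p_{ij}-p_{ji}}{p_{ij}+p_{ji}}.$$

For $\lambda>-1$, the index of Tomizawa et al. (1998) is

$$\Phi=\Phi^{(\lambda)}=\sum_lw_l\phi(\theta_l),\qquad \phi(\theta)=\frac{(1+\theta)^{1+\lambda}+(1-\theta)^{1+\lambda}-2}{2(2^\lambda-1)},$$

with the limit taken at $\lambda=0$. The function $\phi$ is even, with $\phi(0)=0$ and $\phi''>0$.

The diagonal derivatives of $\Phi$ vanish. For $i<j$, writing $\phi_l=\phi(\theta_l)$ and similarly for its derivatives,

$$\delta\frac{\partial\Phi}{\partial p_{ij}}=\phi_l+(1-\theta_l)\phi_l'-\Phi,\qquad \delta\frac{\partial\Phi}{\partial p_{ji}}=\phi_l-(1+\theta_l)\phi_l'-\Phi.$$

Since $\Phi$ is homogeneous of degree zero, $X$ leaves the diagonal cells and $\delta$ constant, and

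$$\delta X\theta_l=(1-\theta_l^2)\phi_l',\qquad \delta Xw_l=w_l(\phi_l-\Phi), \tag{11}$$

$$b=\frac1{2\delta}\sum_l(1-\theta_l^2)\phi_l'',\qquad g=-\frac2\delta\sum_l(\theta_l\phi_l'-\phi_l+\Phi). \tag{12}$$

Thus $U$ consists of all nonsymmetric tables in $\Delta$. On $U$ we have $g<0$, and $|g|$ increases along $X$. It follows that $\alpha^*=(b+Xg/g)/|g|>0$.

**Theorem 6.** *For $\Phi^{(\lambda)}$, we have $\tau_+=\infty$ and $\tau_-=\tau$, where*

$$\tau=-\sum_l\{2\psi(\theta_l)+\log(1-\theta_l^2)\}-2m\log\sum_lw_le^{-\psi(\theta_l)},\qquad \psi(\theta)=\int_0^\theta\frac{\phi(x)\,dx}{(1-x^2)\phi'(x)}.$$

*The estimator $T[\alpha^*-1/\tau]$ is second-order admissible on $U$ and improves on $T^*$ by $A_1/(n\tau)^2+o(n^{-2})$.*

*For $\lambda=1$, put*

$$M=e^{2\tau}=\Big\{\sum_lw_l(1-\theta_l^2)^{1/4}\Big\}^{-4m}\prod_l(1-\theta_l^2)^{-1}.$$

*Then the rule $\alpha^*-2/(M-1)$ is strictly positive on $U$. Its estimator is second-order admissible on $U$ and improves on $T^*$ by $4A_1(2M-1)/\{n(M-1)\}^2+o(n^{-2})$.*

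*Proof of Theorem 6.* By (11), $\max_l|\theta_l|\to1$ in forward time, so $L_+=\infty$. In backward time, every $\theta_l$ tends to zero.

The derivative $X\log(w_le^{-\psi(\theta_l)})=-\Phi/\delta$ is the same for all $l$. The backward limit of $w_l$ is therefore $w_le^{-\psi(\theta_l)}/\sum_{l'}w_{l'}e^{-\psi(\theta_{l'})}$. Along a trajectory,

$$L=-\sum_l\{2\log w_l+\log(1-\theta_l^2)\}+\text{constant}.$$

Subtracting the backward limit gives the formula for $\tau$. This function is smooth on $U$ and satisfies $Z\tau=A_1$, so (3) and (10) prove the first assertions.

For $\lambda=1$, we have $\phi(\theta)=\theta^2$ and $\psi(\theta)=-\frac14\log(1-\theta^2)$, which gives the expression for $M$. For $\eta=-2/(e^{2\tau}-1)$, formula (3) gives the stated gain. The integrand in (10) is proportional to $(1-e^{-2\tau})^{-1}$, whose integral diverges at both $0$ and $\infty$. This proves admissibility.

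It remains to prove positivity. Put $z=\max_l\theta_l^2$ and $s=\sum_l\theta_l^2+m\Phi$. Then $g=-2s/\delta$, and (11) gives $\delta Xs\ge4(1-z)s$. Since $b>0$, we obtain $\alpha^*>2(1-z)/s$. On the other hand, Jensen's inequality gives

$$M\ge(1-\Phi)^{-m}\prod_l(1-\theta_l^2)^{-1}\ge\frac{1+s-z}{1-z}.$$

Hence $2/(M-1)\le2(1-z)/s<\alpha^*$. ∎

Theorem 3 also classifies the constant parameters.

**Theorem 7.** *For a constant $\alpha\ge0$, the estimator $\Phi^{(\lambda)}(\hat p^{(\alpha)})$ is second-order admissible on $U$ if and only if one of the following holds:*

1. $\lambda>0$;
2. $\lambda=0$ *and* $\alpha>0$;
3. $\lambda<0$ *and* $\alpha\ge-3\lambda/2$.

*Proof of Theorem 7.* At almost every table, the $|\theta_l|$ are nonzero and distinct. There, (11) and (12) give $b=\frac12X\sum_l\log|\phi_l'|$. With $h=\alpha g$, the integrand defining $\sigma_\pm$ is therefore proportional to

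$$e^{\alpha L}\prod_l|\phi_l'|^{-1/2}. \tag{13}$$

Backward time is infinite and $\phi_l'\to0$, so $\sigma_-=\infty$. We examine $\sigma_+$ in three cases.

If $\lambda>0$, then $\phi'$ is bounded. Forward time is infinite and (13) is bounded below, so $\sigma_+=\infty$.

If $\lambda=0$, then $\phi'$ is a multiple of the log odds $\log\{(1+\theta)/(1-\theta)\}$. By (11), each $|\phi_l'|$ is proportional to $e^{t/(\delta\log2)}$. Hence $L$ grows at least exponentially, and (13) is integrable exactly when $\alpha=0$.

If $\lambda<0$, put $u=1-\max_l|\theta_l|$. Then $-\dot u\asymp u^{1+\lambda}$, so $u$ reaches zero in finite time. During this time, the other $|\theta_l|$ stay away from 0 and 1, and the $w_l$ stay away from 0. Thus $L=-\log u+O(1)$, and (13) is of order $u^{-\alpha-\lambda/2}$. Consequently $\sigma_+=\infty$ exactly when $\int_0u^{-1-\alpha-3\lambda/2}du$ diverges, that is, when $\alpha\ge-3\lambda/2$.

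Theorem 3 completes the proof. ∎

In particular, the sample proportions are second-order admissible exactly for $\lambda>0$. The Jeffreys parameter $\alpha=1/2$ is so exactly for $\lambda\ge-1/3$, and the uniform parameter $\alpha=1$ exactly for $\lambda\ge-2/3$.

*Remark.* The minimum $-A_2^2/A_1$ of the constant-parameter expansion is negative throughout $U$. By Theorem 7 with $\alpha=0$, no stable estimator attains this value throughout $U$ when $\lambda>0$.

Even its sign can be misleading. For a $2\times2$ table with $\lambda=1$, we have $\alpha^*g=-5(1-\Phi)/\delta$, so $-A_2^2/A_1=-25(1-\Phi)^2/\delta^2$. Theorem 1 instead gives

$$\rho_{T^*}=\frac{5(1-\Phi)(3+5\Phi)}{\delta^2}>0.$$

To second order, $T^*$ is therefore worse than the sample-proportion estimator at every nonsymmetric $2\times2$ table with positive cells.

## 4 Concluding Remarks

A Dirichlet parameter that is optimal as a constant is no longer optimal once it is estimated. The identity $ZL=A_1$ holds for every smooth index, and it reduces the choice of a better parameter to a one-dimensional problem along each gradient curve. The resulting estimator improves on that of Momozaki et al. (2021) wherever their parameter is defined. It is uniformly no worse to order $n^{-2}$, and it is second-order admissible among all stable estimators.

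All the results concern a fixed table size and $n\to\infty$. The sample sizes $m_j$ in the construction of $T^\dagger$ are not explicit. The rule $\alpha^*-1/L$ and the rules of Theorem 6 need no such tuning. For these, the improvement is uniform on compact subsets of $U$, and we do not claim (4).

Like $\alpha^*$, the general parameter may be negative. Theorem 6 avoids this for the symmetry index with $\lambda=1$, and also shows that admissible improvements are not unique. Finally, improving on $T^*$ does not mean improving on the sample proportions at every table. Theorems 5 and 7 show that the latter is impossible for stable estimators when $\lambda>0$, assuming $r\le c$ for the Cramér coefficient.
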